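# Certifying the Central Limit Theorem from One Sample by Private Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap intervals for a differentially private estimator usually rest on two assumptions: the estimator has sensitivity of order $1/n$, and resampling approximates its distribution. The first can be checked by inspecting the estimator. The second involves the unknown distribution of the data and is simply imposed.

We show that the first assumption makes the second verifiable. We construct a Gaussian differentially private subsampling algorithm that either abstains or returns a normal approximation together with a bound on its error. For every symmetric statistic of bounded sensitivity, every distribution and every sample size, a false bound is issued only with a prescribed small probability. The algorithm succeeds, with polynomial accuracy, whenever the statistic is approximately jointly normal on overlapping samples. Asymptotic linearity is not required, and a statistic of $m$ observations is certified from only $(1+o(1))m$ observations. As a consequence, we obtain private confidence intervals for the expectation of the statistic that always have finite sample coverage and attain the oracle length under joint normality. The main tool is a reverse hypercontractive inequality for differentially private tests.

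## 1 Introduction

The Gaussian mechanism privatizes any statistic of bounded sensitivity, and its guarantee holds for all data. Uncertainty quantification for the released value has no comparable guarantee. Wang, Cheng and Awan (2025) analyze a private $n$ out of $n$ bootstrap, and Chadha, Duchi and Kuditipudi (2024) aggregate little bootstraps. Dette and Graw (2025) propose an $m$ out of $n$ bootstrap for statistics of sensitivity $O(1/n)$. Shoham et al. (2025) subsample a black-box private estimator, and Pandey et al. (2026) add noise only to the final resampling quantile. The general coverage results in these papers assume that the non-private resampling scheme is consistent, or that a limit law with a known rate exists. They do not tell the analyst whether the approximation holds for the distribution and sample size at hand.

This difficulty also exists without privacy. Berry–Esseen bounds for general statistics, such as those of Chatterjee (2008), contain unknown population quantities. The bootstrap diagnostics of Beran (1997) and Kleiner et al. (2013) have, to our knowledge, no uniform bound on the probability of a false approval. Intervals that are valid in finite samples and asymptotically of oracle length are known for bounded means (Romano and Wolf, 2000; Austern and Mackey, 2022). The methods of Maurer and Pontil (2018) and Kuchibhotla, Balakrishnan and Wasserman (2024) cover more general statistics, but lose at least a constant factor in length.

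There are reasons to doubt that a general solution exists. The law of a stable statistic need not be estimable (Austern and Syrgkanis, 2020). Even stability cannot be reliably certified by a black-box test when the data contain only a few independent copies of the statistic (Kim and Barber, 2023). In our setting they contain one.

**Our contribution:** We show that the sensitivity bound, which is needed for privacy anyway, suffices for certification.

1. We construct a private, data-driven Berry–Esseen bound that is valid for every symmetric statistic of bounded sensitivity and every distribution. It is at most a power of the true error of a joint normal approximation plus $m^{-1/2}$ (Theorems 3.2 and 3.4, Corollary 3.1).
2. We obtain confidence intervals with finite sample privacy and finite sample coverage over this entire class. They have asymptotically the oracle length for jointly normal statistics, including statistics for which the $m$ out of $n$ bootstrap has limiting coverage zero (Corollary 3.2, Section 4.2).
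3. We prove a transfer inequality behind both results. If a private test finds that a property holds on nearly all large subsamples, then the property holds for most fresh samples (Theorem 3.3).

The constants are explicit but far too large for practical use. The results establish what can be certified, and do not provide a calibrated practical method.

**Structure of the paper:** Section 2 fixes the setting. Section 3 presents the algorithm and its guarantees. Section 4 contains examples and two impossibility results. The proofs for Section 3 are in the appendix.

## 2 Background

### 2.1 Gaussian Differential Privacy

Two data sets are *neighboring* if they differ in one entry. The *sensitivity* of a statistic is its largest change between neighbors. Let $\Phi$ denote the standard normal distribution function.

**Definition 2.1** (Dong, Roth and Su, 2022). A mechanism is $\mu$-GDP if every level $\alpha$ test between its outputs on two neighbors has type II error at least $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

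Adding $N(0,\Delta^2/\mu^2)$ noise to a statistic of sensitivity $\Delta$ is $\mu$-GDP. A composition of $\mu_j$-GDP mechanisms is $(\sum_j\mu_j^2)^{1/2}$-GDP.

A mechanism is $\epsilon$-DP if the probability of every output event changes by a factor of at most $e^\epsilon$ between neighbors. This holds if independent Laplace noise of scale at least $\Delta/\epsilon$ is added to a vector of $\ell_1$-sensitivity $\Delta$. An $\epsilon$-DP mechanism is $\mu$-GDP for

$$\epsilon=\min\Big\{\frac15,\ \log\frac{\Phi(\mu/2)}{\Phi(-\mu/2)}\Big\}.\tag{1}$$

Indeed, its trade-off function lies above the polygon through $(0,1)$, $(x,x)$ and $(1,0)$, where $x=1/(1+e^\epsilon)$. The convex function $G_\mu$ has the same endpoints and the fixed point $\Phi(-\mu/2)\le x$.

### 2.2 Statistics of bounded sensitivity

Let $X_1,X_2,\ldots$ be independent with distribution $G$ on an arbitrary measurable space $\mathcal X$. We observe the first $n$. Throughout, $\hat\theta_m:\mathcal X^m\to\mathbb R$ is measurable and symmetric, with sensitivity at most $l/m$ for a known $l>0$. In asymptotic statements, $G$, $\mathcal X$ and $l$ may depend on $m$.

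Put $\theta_m=\mathbb E\hat\theta_m$. For an index set $I$ of size $m$ define

$$Y_I=\frac{\sqrt m}{l}\big(\hat\theta_m(X_I)-\theta_m\big),\qquad Y=Y_{\{1,\ldots,m\}},\qquad \sigma_m^2=\operatorname{Var}Y .$$

Each Doob martingale increment of $Y$ has conditional range at most $m^{-1/2}$. Hence

$$\sigma_m^2\le \tfrac14,\qquad \mathbb Ee^{tY}\le e^{t^2/8}.\tag{2}$$

The quantity to be certified is

$$d(\sigma)=\sup_x\big|P(Y\le x)-\Phi(x/\sigma)\big| .$$

Normality of $Y$ alone does not make certification possible (Section 4.3). We therefore measure normality jointly over overlapping samples.

**Definition 2.2.** The *joint normality error* $\kappa_m$ is the supremum of the Wasserstein-1 distance between $W=\sum_{j=1}^6a_jY_{I_j}$ and $N(0,\operatorname{Var}W)$. The supremum runs over all index sets $I_j\subset\mathbb N$ of size $m$ and all coefficients with $\sum_j|a_j|\le1$.

For arbitrary coefficients it follows that

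$$\big|\mathbb Ee^{iW}-e^{-\operatorname{Var}(W)/2}\big|\le\kappa_m\sum_j|a_j|.\tag{3}$$

Neither the algorithm nor its validity depends on $\kappa_m$.

## 3 Self-certifying $m$ out of $n$ Bootstrap

Fix an accuracy $\zeta\in(0,1/4]$ and a fraction $\eta\in(0,1]$ of spare observations, and assume $n\ge(1+\eta)m$. Let $\epsilon$ be given by (1), and put

$$\begin{gathered}
\delta=(\zeta/14)^4,\qquad H=8/\zeta^2,\qquad L=\big\lceil 20\eta^{-1}\log(4/\delta^2)\big\rceil,\qquad A=22^L,\\
q=(\eta/4)^3,\qquad B=\big\lceil 2(A/\delta^3)^{2/q}\big\rceil,\qquad r=m+\lfloor\eta m/2\rfloor .
\end{gathered}\tag{4}$$

The construction has three steps.

First, we describe the law of $Y$ through differences, in which the unknown $\theta_m$ cancels. For independent copies $Y_0,Y_1,Y_2$ of $Y$ let

$$S(t)=\mathbb E\big[(Y_1-Y_0)e^{it(Y_1-Y_2)}\big].$$

If $Y\sim N(0,\sigma^2)$, this function equals $S_\sigma(t)=i\sigma^2te^{-\sigma^2t^2}$. We compare functions in the norm $\|f\|^2=H^{-1}\int_0^H|f(t)|^2dt$. Recovering a law from two such differences goes back to Kotlarski (1967).

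Second, we replace the unavailable independent copies by overlapping subsamples. A *$\rho$-triple* $(I_0,I_1,I_2)$ in an index set $R$ of size $r$ is generated as follows.

- Order $R$ uniformly at random. The first $m$ elements form $I_1$, and the others form a reserve.
- Take two copies of $I_1$ and mark each of their $2m$ entries independently with probability $1-\rho$.
- Replace the marked entries by successive, distinct elements of the reserve. This gives $I_0$ and $I_2$. If the reserve is too small, set $I_0=I_2=I_1$.

Each triple yields the observable function

$$K(t)=\delta^{-1}\sin\big(\delta(Y_{I_1}-Y_{I_0})\big)\,e^{it(Y_{I_1}-Y_{I_2})}.$$

We extrapolate to $\rho=0$ with the nodes and weights

$$\rho_j=1-\frac\eta{20}\Big(1+\frac jL\Big),\qquad c_j=(1-\rho_j^2)\prod_{k\ne j}\frac{\rho_k(1-\rho_j\rho_k)}{\rho_k-\rho_j},\qquad j=1,\ldots,L .$$

These weights come from the classical Blaschke interpolation formula for bounded analytic functions. Extrapolation of the bootstrap in the resample size, rather than in the overlap, is due to Bickel and Yahav (1988).

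Third, we require the Gaussian fit to hold, with one common $\sigma$, on each of many subsamples. A single good fit proves little. For example, $|\bar X|$ looks linear on typical subsamples if the observed mean is a few standard errors from zero. Only rare subsamples reveal the kink.

> **Algorithm 1** ($\mu$-GDP self-certifying bootstrap)
>
> **Input:** data $X_1,\ldots,X_n$, statistic $\hat\theta_m$, parameters $l,\mu,\eta,\zeta$.
>
> **Output:** a standard deviation $\hat\sigma$, or $\perp$ (no certificate).
>
> 1. If $\sqrt m<B^2/\epsilon$, return $\perp$.
> 2. Independently for $b=1,\ldots,B$, draw a uniform $r$-subset $R_b$ of $\{1,\ldots,n\}$. For each $j$, let $\bar K_{b,j}$ be the average of $K$ over $B^2$ independent $\rho_j$-triples in $R_b$. Put $\hat S_b=\sum_jc_j\bar K_{b,j}$.
> 3. For each $\sigma\in\delta\mathbb Z\cap[\zeta,1]$ compute $D(\sigma)=\max_b\|\hat S_b-S_\sigma\|$. Add independent Laplace noise of scale $\delta/B$ to obtain $\bar D(\sigma)$.
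> 4. Let $\hat\sigma$ minimize $\bar D$. Return $\hat\sigma$ if $\bar D(\hat\sigma)\le4\delta$, and $\perp$ otherwise.

**Privacy Guarantee.** Noise is added only after aggregation, as in Pandey et al. (2026). No limit theorem for composition is involved.

**Theorem 3.1.** *Algorithm 1 is $\epsilon$-DP, and hence $\mu$-GDP.*

*Remark 3.1.* A finite sample statement matters here. The privacy theorem of Dette and Graw (2025) lets $B\to\infty$ with $m$ and $n$ fixed, and it does not extend to their recommended rule $m\approx n/B$.

To see this, apply their algorithm to the mean on $[0,1]$ with $n=B=1000$, $m=1$ and $\mu=1/2$. Each bootstrap estimate is one data point plus $N(0,1/250)$ noise, and it can be recovered from the output. Test $(0,\ldots,0)$ against $(1,0,\ldots,0)$ by asking whether some estimate exceeds $1/2$. This test has level below $10^{-11}$ and power above $0.63$.

**Validity.** Our main result requires no assumption beyond the sensitivity bound and symmetry.

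**Theorem 3.2.** *For every distribution $G$, every statistic $\hat\theta_m$ as in Section 2.2 and all $n\ge(1+\eta)m$,*

$$P\big(\text{Algorithm 1 returns a number }\hat\sigma\text{ with }d(\hat\sigma)>\zeta\big)\le\zeta .$$

The proof must pass from subsamples of the observed data to fresh samples, although any two subsamples may share almost all their observations. The following inequality does this.

**Theorem 3.3** (Transfer inequality). *Let $\epsilon\ge0$ and $r<n$. Let $f:\mathcal X^n\to[0,1]$ be measurable and symmetric, with $f(x)\le e^\epsilon f(x')$ for all neighbors $x,x'$. Then, for every measurable $g:\mathcal X^r\to[0,1]$,*

$$\mathbb Ef\cdot(\mathbb Eg)^2\le\Big(\mathbb E\big[f(X_1,\ldots,X_n)\,g(X_1,\ldots,X_r)\big]\Big)^{p},\qquad p=(1-r/n)^{2e^{2\epsilon}} .$$

Think of $f$ as the acceptance probability of a private test, and of $g$ as the indicator of a bad event. Acceptance cannot rule out the bad event on a subsample unless acceptance is rare or the bad event is rare. The exponent depends only on $\epsilon$ and $r/n$, and $g$ is arbitrary.

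*Remark 3.2.* Theorem 3.3 is related to reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013), where coordinates are redrawn rather than deleted. It is also related to the "It ain't over till it's over" theorem of Mossel, O'Donnell and Oleszkiewicz (2010). Eldan, Wigderson and Wu (2023) gave a martingale proof of the latter on the Boolean cube. Our proof also follows a martingale, but uses symmetry and an entropy bound to handle arbitrary sample spaces. The use of privacy to pass from a sample to the population originates in adaptive data analysis (Dwork et al., 2015).

**Consistency.** An algorithm that always abstains would satisfy Theorem 3.2. The next result shows that Algorithm 1 succeeds under joint normality. By (4), there is an absolute constant $C\ge1$ such that

$$3LB^3\le\zeta^{-C/\eta^4}.\tag{5}$$

**Theorem 3.4.** *If $\sigma_m\ge2\zeta$ and $\kappa_m+m^{-1/2}\le\epsilon\,\zeta^{C/\eta^4}$, then Algorithm 1 returns $\perp$ with probability at most $\zeta$.*

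The accuracy need not be chosen in advance. Fix $\beta\in(0,1/2]$ and run Algorithm 1 with $\zeta_j=\beta2^{-j}$ and $\mu_j=\mu2^{-j/2}$ for $j\ge1$. By step 1, only finitely many runs access the data. Let $(\hat\zeta,\hat\sigma)$ be the accuracy and output of the last successful run, or $(1,1)$ if there is none.

**Corollary 3.1** (Data-driven Berry–Esseen bound). *The pair $(\hat\zeta,\hat\sigma)$ is $\mu$-GDP. For every $G$, every $\hat\theta_m$ and all $n\ge(1+\eta)m$,*

$$P\big(d(\hat\sigma)\le\hat\zeta\big)\ge1-\beta .$$

*If $\beta,\eta,\mu$ are fixed, $\liminf\sigma_m>0$ and $\kappa_m\to0$, then with probability tending to one*

$$\hat\zeta\le2\big(\kappa_m+m^{-1/2}\big)^{\eta^4/(2C)}.$$

This also certifies other bootstrap methods. Let $F^*$ be any estimate of the distribution function of $Y$, computed from the same data. With probability at least $1-\beta$, its Kolmogorov error lies within $\hat\zeta$ of the observable quantity $\sup_x|F^*(x)-\Phi(x/\hat\sigma)|$.

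**Confidence intervals and choice of $m$.** Let $\alpha\in(0,1/2)$ and $\zeta<\alpha/2$. Release

$$\bar\theta=\hat\theta_m(X_1,\ldots,X_m)+N\big(0,\,l^2/(m\mu)^2\big)$$

and run Algorithm 1 once. With $\nu=1/(m\mu^2)$, define

$$\hat c=\begin{cases}\Phi^{-1}(1-\alpha+2\zeta)\sqrt{\hat\sigma^2+\nu}&\text{if }\hat\sigma\text{ is returned},\\[2pt] \sqrt{2(1/4+\nu)\log(1/(\alpha-\zeta))}&\text{otherwise},\end{cases}$$

and put $\mathcal C(\alpha)=[\bar\theta-l\hat c/\sqrt m,\ \bar\theta+l\hat c/\sqrt m]$.

**Corollary 3.2.**

1. *The interval $\mathcal C(\alpha)$ is $\sqrt2\mu$-GDP. For every $G$, every $\hat\theta_m$ and all $n\ge(1+\eta)m$, it satisfies $P(\theta_m\in\mathcal C(\alpha))\ge1-2\alpha$.*
2. *Fix $\alpha$ and $\mu$, and choose $\eta=(\log n)^{-1/5}$, $\zeta=1/\log n$ and $m=\lfloor n/(1+\eta)\rfloor$. Suppose $\liminf\sigma_m>0$ and $\kappa_m=O(m^{-a})$ for some unknown $a>0$. Then $m/n\to1$, the coverage tends to $1-2\alpha$, and*

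$$\frac{\text{length of }\mathcal C(\alpha)}{2\,\Phi^{-1}(1-\alpha)\,(\operatorname{Var}\hat\theta_m)^{1/2}}\xrightarrow{P}1 .$$

*If only $\kappa_m\to0$ is assumed in place of the polynomial rate, part 2 holds when $\eta$ and $\zeta$ tend to zero sufficiently slowly.*

*Remark 3.3.* The finite sample target is $\theta_m=\mathbb E\hat\theta_m$, so bias is not certified. Suppose, however, that $\sqrt m(\hat\theta_m-\theta)/l$ has a centered normal limit for some parameter $\theta$. By (2) this sequence is bounded in $L^2$, so its mean tends to zero. The limiting coverage in part 2 then also holds for $\theta$.

**Computational time.** Algorithm 1 uses the statistic only as a black box and evaluates it at most $3LB^3$ times. For fixed $\eta$, this number is polynomial in $1/\zeta$ and independent of $n$. Under the choice in Corollary 3.2 it is $n^{o(1)}$.

## 4 Examples

We use the following bound of Goldstein (2010). A sum of independent centered variables $\xi_k$ with total variance $V>0$ is within Wasserstein-1 distance $\sum_k\mathbb E|\xi_k|^3/V$ of $N(0,V)$. If $|\xi_k|\le h$ for all $k$, this distance is at most $h$.

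### 4.1 Asymptotically linear statistics

Write $Y=\sum_{k\le m}\psi(X_k)+Q$, where $\psi(x)=\mathbb E[Y\mid X_1=x]$. Since $|\psi|\le m^{-1/2}$, the bound above gives

$$\kappa_m\le m^{-1/2}+2(\mathbb EQ^2)^{1/2}.$$

Suppose $G$ and $l$ are fixed and $\hat\theta_m$ is asymptotically linear with a square integrable influence function. Then $\mathbb EQ^2\to0$, because $Y^2$ is uniformly integrable by (2), and so $\kappa_m\to0$. If the mixed second differences of $\hat\theta_m$ are $O(m^{-2})$, the Hoeffding decomposition gives $\mathbb EQ^2=O(1/m)$ and $\kappa_m=O(m^{-1/2})$.

### 4.2 An exact matching statistic

Let $X_k=(U_k,E_k)$, where $U_k$ is uniform on $\{1,\ldots,n\}$ and $E_k$ is an independent random sign. Consider

$$\hat\theta_m=\frac1m\sum_{k=1}^mE_k\,\mathbb I\{U_k=U_j\text{ for some }j\le m,\ j\ne k\}.$$

Here $l=4$ and $\theta_m=0$. If $m/n\to1$, then $m\operatorname{Var}\hat\theta_m\to1-e^{-1}$.

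Given the labels $U_k$, each $W$ in Definition 2.2 is a sum of independent signs with coefficients at most $m^{-1/2}$. Its conditional variance $V$ depends on at most $6m$ labels and changes by $O(1/m)$ when one of them changes. Hence $\operatorname{Var}V=O(1/m)$ and $\mathbb E|\sqrt V-\sqrt{\mathbb EV}|=O(m^{-1/4})$. Thus $\kappa_m=O(m^{-1/4})$, and $\mathcal C(\alpha)$ has asymptotically the oracle length.

Now draw a bootstrap sample of size $s=o(n)$ with replacement, and let $N_k$ be the multiplicity of $X_k$. Then

$$s\,\mathbb E(\hat\theta^*_s)^2\le\frac ns\,\mathbb E\Big[2N_1(N_1-1)+N_1\sum_{k\ne1}N_k\,\mathbb I\{U_k=U_1\}\Big]\le\frac{3s}n\to0 .$$

Under the rule of Dette and Graw (2025), the centering term and the added noise are also $o_P(s^{-1/2})$. Their interval therefore has endpoints $\hat\theta_n+o_P(n^{-1/2})$, and its coverage tends to zero.

### 4.3 Limits of certification

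*The sensitivity bound cannot be dropped.* Consider the sample mean under $G_0=N(0,1)$. Let $G_1$ replace each observation by a very large constant with probability $1/m$, where $m\ge2$. Under $G_1$ the mean puts mass at least $1/4$ on each of two widely separated clusters, so it is far from every normal law. With probability $(1-1/m)^n\ge4^{-n/m}$, no replacement occurs in the sample.

Hence, for small $\zeta$, any procedure that certifies under $G_0$ with probability at least $1/2$ issues a false certificate under $G_1$ with probability at least $4^{-n/m}/2$.

*Joint normality cannot be replaced by marginal normality.* Let $\tau$ be the continuous map of $[\Phi(-1),\Phi(1)]$ onto itself with three linear pieces of slopes $3,-3,3$. Put $h=\Phi^{-1}\circ\tau\circ\Phi$ on $[-1,1]$ and $h(x)=x$ elsewhere. Then $h$ is Lipschitz, and $h(Z)\sim N(0,1)$ for standard normal $Z$. The density of $h(Z+1)$ jumps at $-1$, so this variable is not normal.

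For observations in $\{-1,1\}$, the statistic $h(\sqrt m\bar X)/\sqrt m$ has sensitivity $O(1/m)$. It is asymptotically normal when $\mathbb EX_1=0$, but not when $\mathbb EX_1=m^{-1/2}$. Let $n=O(m)$ and $\zeta\to0$. Any procedure with the guarantee of Theorem 3.2 must abstain with probability tending to one under the second distribution. By contiguity, it also does so under the first.

# Appendix

## A Proofs

If Algorithm 1 stops in step 1, Theorems 3.1 and 3.2 are trivial. The hypothesis of Theorem 3.4 excludes this case. In the analysis of the algorithm we therefore assume $\sqrt m\ge B^2/\epsilon$. From (4),

$$2H^2\le1/\delta,\qquad A\ge1/\eta,\qquad m\ge B\ge A^2/\delta^6 .\tag{6}$$

### A.1 Two auxiliary results

**Lemma A.1.** *If $\sigma\ge\zeta$ and $\|S-S_\sigma\|\le7\delta$, then $d(\sigma)\le\zeta$.*

*Proof.* Let $\varphi$ be the characteristic function of $Y$, and put $w=|\varphi|^2$ and $\varphi_\sigma(t)=e^{-\sigma^2t^2/2}$. Since $\mathbb EY=0$, we have $\varphi'\bar\varphi=iS$. Likewise $\varphi_\sigma'\varphi_\sigma=iS_\sigma$, which is real.

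For $0\le t\le H$ let $u(t)=\int_0^t|S-S_\sigma|$. By Cauchy–Schwarz, $u(t)\le7\delta\sqrt{tH}$. Integrating $w'=2\operatorname{Re}(iS)$ gives

$$|w(t)-\varphi_\sigma(t)^2|\le2u(t).\tag{7}$$

If $\varphi_\sigma(t)^2\le4u(t)$, then (7) yields $|\varphi(t)-\varphi_\sigma(t)|\le(\sqrt6+2)\sqrt{u(t)}$.

Otherwise, (7) and monotonicity give $w(s)\ge\varphi_\sigma(t)^2/2$ for all $s\in[0,t]$. On this interval write $\varphi=\sqrt w\,e^{i\vartheta}$ with $\vartheta(0)=0$. Then $w\vartheta'=\operatorname{Im}(iS-iS_\sigma)$, so $|\vartheta(t)|\le2u(t)/\varphi_\sigma(t)^2$. Therefore

$$|\varphi(t)-\varphi_\sigma(t)|\le\big|\sqrt{w(t)}-\varphi_\sigma(t)\big|+\varphi_\sigma(t)|\vartheta(t)|\le(\sqrt2+1)\sqrt{u(t)} .$$

In both cases the difference is at most $4.5\sqrt{u(t)}$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3) now gives

$$d(\sigma)\le\frac2\pi\int_0^H\frac{|\varphi(t)-\varphi_\sigma(t)|}t\,dt+\frac{24}{\pi H\sigma\sqrt{2\pi}}\le12\sqrt{7\delta H}+\frac4{H\sigma}\le\frac\zeta2+\frac\zeta2.\qquad\square$$

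For independent copies $Y_0,Y_1,Y_2$ of $Y$, define

$$S^\delta(t)=\mathbb E\big[\delta^{-1}\sin(\delta(Y_1-Y_0))\,e^{it(Y_1-Y_2)}\big].$$

**Lemma A.2.** *We have $\sum_j|c_j|\le A$. Moreover, for all $t$,*

$$|\mathbb E\hat S_1(t)-S^\delta(t)|\le3\delta/4,\qquad|S^\delta(t)-S(t)|\le\delta/4 .$$

*Proof.* The last bound follows from $|\sin x-x|\le x^2/2$ and $\mathbb E(Y_1-Y_0)^2\le1/2$.

Since $1-\rho_j\rho_k\le\eta/5$ and $|\rho_j-\rho_k|=\eta|j-k|/(20L)$,

$$\sum_j|c_j|\le\sum_{j=1}^L\frac{(4L)^{L-1}}{(j-1)!\,(L-j)!}=\frac{(8L)^{L-1}}{(L-1)!}\le(8e)^L\le A .$$

For $f\in L^2(G^m)$ with Hoeffding decomposition $f=\sum_Jf_J$, put $P_zf=\sum_Jz^{|J|}f_J$. By orthogonality, $P_z$ is an $L^2$ contraction for complex $|z|\le1$. For $z\in[0,1]$, it averages $f$ over redrawing each coordinate independently with probability $1-z$. Define the polynomial

$$F(z)=\frac1{2i\delta}\sum_{s=\pm1}s\,\mathbb E\Big[e^{i(t+s\delta)Y}\,\big(P_ze^{-is\delta Y}\big)\big(P_ze^{-itY}\big)\Big].$$

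By Cauchy–Schwarz, $|F|\le1/\delta$ on the closed unit disc. Moreover $F(0)=S^\delta(t)$, and $F(\rho)$ is the expectation of $K(t)$ for a $\rho$-triple with an unlimited reserve.

The number of marks in a $\rho_j$-triple has mean and variance at most $\eta m/5$. By Chebyshev's inequality, it exceeds $\eta m/2$ with probability at most $3/(\eta m)$. In that event $K=0$. Hence

$$|\mathbb E\bar K_{1,j}(t)-F(\rho_j)|\le\frac3{\eta m\delta}.$$

Let $\Pi(z)=\prod_j(\rho_j-z)/(1-\rho_jz)$, which has modulus one on the unit circle. Since $c_j=-\Pi(0)/(\rho_j\Pi'(\rho_j))$, the residue theorem gives

$$\Big|F(0)-\sum_jc_jF(\rho_j)\Big|=\Big|\frac{\Pi(0)}{2\pi i}\oint_{|z|=1}\frac{F(z)}{z\Pi(z)}\,dz\Big|\le\frac{e^{-\eta L/20}}\delta\le\frac\delta4 .$$

Finally, $3A/(\eta m\delta)\le\delta/2$ by (6). $\square$

### A.2 Proof of Theorem 3.1

Fix the resampling randomness, which is independent of the data. Changing one observation changes each difference $Y_I-Y_J$ by at most $2/\sqrt m$. For $0\le t\le H$, it therefore changes $K(t)$ by at most $2(1+H/\delta)/\sqrt m\le\delta^{-2}m^{-1/2}$.

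By Lemma A.2 and the triangle inequality, each $D(\sigma)$ has sensitivity at most $A\delta^{-2}m^{-1/2}$. There are at most $1/\delta$ grid points. By (6), the vector of scores has $\ell_1$-sensitivity at most

$$\frac A{\delta^3\sqrt m}\le\frac{A\epsilon}{\delta^3B^2}\le\frac{\epsilon\delta}B .$$

Thus the vector $(\bar D(\sigma))_\sigma$ is $\epsilon$-DP. Averaging over the resampling randomness and applying step 4 preserve this property. $\square$

### A.3 Proof of Theorem 3.3

We may assume $f\not\equiv0$. Then $f\ge e^{-n\epsilon}\sup f>0$, so all expectations below are finite. Put $\gamma=2e^{2\epsilon}$ and

$$M_k=\mathbb E[f\mid X_1,\ldots,X_k],\qquad p_k=(1-k/n)^\gamma .$$

We show that $(M_k^{-p_k})_{0\le k\le r}$ is a supermartingale.

Fix $k<r$, condition on $X_1,\ldots,X_k$, and write $\mathbb E_k$ for the conditional expectation. The ratio $\xi=M_{k+1}/M_k$ satisfies $\mathbb E_k\xi=1$. By the assumption on $f$, it also satisfies $\xi\ge e^{-\epsilon}$.

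Let $Q$ be the probability measure on the remaining coordinates with density $f/M_k$ with respect to $G^{n-k}$. Since $f\le1$, we have $\mathrm{KL}(Q\,\|\,G^{n-k})\le\log(1/M_k)$. By symmetry, every one-dimensional marginal of $Q$ has density $\xi$ with respect to $G$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence

$$\mathbb E_k[\xi\log\xi]\le\frac{\log(1/M_k)}{n-k}.\tag{8}$$

For $0<a\le1$ and $x\ge e^{-\epsilon}$,

$$x^{-a}-1+a(x-1)\le\gamma a\,(x\log x-x+1).$$

Indeed, both sides vanish at $x=1$ together with their first derivatives, and the second derivatives satisfy $a(a+1)x^{-a-2}\le\gamma a/x$. Taking $x=\xi$ and using (8), we obtain

$$\mathbb E_k\xi^{-a}\le1+\frac{\gamma a\log(1/M_k)}{n-k}\le M_k^{-\gamma a/(n-k)} .$$

Choose $a=p_{k+1}$. Bernoulli's inequality gives $p_k/p_{k+1}\ge1+\gamma/(n-k)$. Since $M_k\le1$,

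$$\mathbb E_kM_{k+1}^{-p_{k+1}}\le M_k^{-p_{k+1}(1+\gamma/(n-k))}\le M_k^{-p_k}.$$

As $p_0=1$ and $p_r=p$, it follows that $\mathbb EM_r^{-p}\le1/\mathbb Ef$. By Hölder's inequality,

$$\mathbb Eg\le\mathbb Eg^{p/(1+p)}\le\big(\mathbb E[gM_r]\big)^{p/(1+p)}\big(\mathbb EM_r^{-p}\big)^{1/(1+p)}.$$

Raise this to the power $1+p$, and use $\mathbb E[gM_r]=\mathbb E[fg]$ and $(\mathbb Eg)^2\le(\mathbb Eg)^{1+p}$. $\square$

### A.4 Proof of Theorem 3.2

Fix a grid point $\sigma$ with $d(\sigma)>\zeta$. By Lemma A.1, $\|S-S_\sigma\|>7\delta$. Let $\hat S_0$ be one further replication of step 2, used only in this proof. Jensen's inequality and Lemma A.2 give

$$\mathbb E\|\hat S_0-S_\sigma\|\ge\|\mathbb E\hat S_0-S_\sigma\|>6\delta .$$

Let $g(x_1,\ldots,x_r)$ be the probability of the event $\|\hat S_0-S_\sigma\|>5\delta$, given that the subsample consists of $x_1,\ldots,x_r$. Since $\|\hat S_0-S_\sigma\|\le A/\delta+1\le2A/\delta$, we obtain

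$$\mathbb Eg\ge\frac{\delta^2}{2A}.\tag{9}$$

Let $f(x)$ be the probability that $\bar D(\sigma)\le4\delta$ on the data set $x$. This function is symmetric, because the resampling scheme is invariant under permutations. By Section A.2, $f(x)\le e^{1/5}f(x')$ for all neighbors $x,x'$. Symmetry of $f$ and exchangeability of the data give

$$\mathbb E[fg]=P\big(\bar D(\sigma)\le4\delta,\ \|\hat S_0-S_\sigma\|>5\delta\big).$$

On this event, either the Laplace noise is below $-\delta$, or $\|\hat S_0-S_\sigma\|>\max_{1\le b\le B}\|\hat S_b-S_\sigma\|$. The first possibility has probability $e^{-B}/2$. The second has probability at most $1/(B+1)$, because $\hat S_0,\ldots,\hat S_B$ are exchangeable. Hence $\mathbb E[fg]\le2/B$.

We have $1-r/n\ge\eta/4$ and $2e^{2/5}\le3$, so the exponent in Theorem 3.3 is at least $q$. Together with (9) and the definition of $B$, that theorem yields

$$P\big(\bar D(\sigma)\le4\delta\big)=\mathbb Ef\le\Big(\frac2B\Big)^q\frac{4A^2}{\delta^4}\le4\delta^2 .$$

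A union bound over at most $1/\delta$ grid points bounds the probability of a false certificate by $4\delta\le\zeta$. $\square$

### A.5 Proof of Theorem 3.4

By (5), the hypothesis implies $\kappa_m+m^{-1/2}\le\epsilon/B^2$.

*Step 1: two triples are nearly uncorrelated.* Put $v(k)=\operatorname{Var}\mathbb E[Y\mid X_1,\ldots,X_k]$. By symmetry, $\operatorname{Cov}(Y_I,Y_J)=v(|I\cap J|)$. The increments of $v$ are variances of martingale increments and lie in $[0,1/(4m)]$. Extend $v$ to $[0,m]$ by linear interpolation.

Fix $R$, a node $\rho_j$ and $t\in[0,H]$. Then $K(t)=(e^{iW_+}-e^{iW_-})/(2i\delta)$, where

$$W_\pm=\pm\delta(Y_{I_1}-Y_{I_0})+t(Y_{I_1}-Y_{I_2}).$$

Let $W=\sum_{k=0}^2a_kY_{I_k}$ be either of these variables. Then $\sum_ka_k=0$ and $\sum_k|a_k|\le3H$. Let $W'$ be the same expression for an independent $\rho_j$-triple $(I_k')$ in $R$. Because the coefficients sum to zero, the covariance of $W$ and $W'$ given the six index sets is

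$$\Gamma=\sum_{k,k'}a_ka_{k'}\big\{v(|I_k\cap I'_{k'}|)-v(m^2/r)\big\}.$$

The sets $I_k$ and $I'_{k'}$ are independent uniform $m$-subsets of $R$. Their overlap is hypergeometric, with mean $m^2/r$ and variance at most $m/4$. Hence $\mathbb E|\Gamma|\le9H^2/(8\sqrt m)$.

*Step 2: concentration.* Let $\lambda=\mathbb E\exp\{-\operatorname{Var}(W\mid I_0,I_1,I_2)/2\}$. Apply (3) conditionally on the index sets. Since the triples are independent and $x\mapsto e^{-x/2}$ is $\frac12$-Lipschitz on $[0,\infty)$,

$$|\mathbb Ee^{iW}-\lambda|\le3H\kappa_m,\qquad|\mathbb Ee^{i(W-W')}-\lambda^2|\le6H\kappa_m+\mathbb E|\Gamma| .$$

Therefore, using (6),

$$\operatorname{Var}\mathbb E[e^{iW}\mid X_R]=\mathbb Ee^{i(W-W')}-|\mathbb Ee^{iW}|^2\le12H\kappa_m+\frac{9H^2}{8\sqrt m}\le\frac1{\delta B^2}.$$

Each $\bar K_{b,j}(t)$ averages $B^2$ conditionally independent terms bounded by $1/\delta$. Its variance is thus at most $\delta^{-2}B^{-2}+\delta^{-3}B^{-2}$. It follows that $\operatorname{Var}\hat S_b(t)\le2A^2/(\delta^3B^2)$. Integrating over $t$ and applying Markov's inequality and a union bound gives

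$$P\Big(\max_b\|\hat S_b-\mathbb E\hat S_1\|>\delta\Big)\le\frac{2A^2}{\delta^5B}\le2\delta .\tag{10}$$

*Step 3: the fit.* Apply (3) to three disjoint index sets. It shows that $S^\delta(t)$ is within $3H\kappa_m/\delta\le\delta/2$ of the same expression for $N(0,\sigma_m^2)$ variables. That expression is within $\delta/4$ of $S_{\sigma_m}(t)$, as in Lemma A.2. Hence $\|\mathbb E\hat S_1-S_{\sigma_m}\|\le3\delta/2$.

Since $2\zeta\le\sigma_m\le1/2$, there is a grid point $\sigma$ with $|\sigma-\sigma_m|\le\delta/2$. Moreover, $|\partial_\sigma S_\sigma(t)|\le\sup_{x\ge0}2x|1-x^2|e^{-x^2}\le1$. Outside the event in (10), we therefore have $D(\sigma)\le3\delta$. The Laplace noise at $\sigma$ exceeds $\delta$ with probability at most $e^{-B}\le\delta$. The algorithm thus abstains with probability at most $3\delta\le\zeta$. $\square$

### A.6 Proofs of the corollaries

*Proof of Corollary 3.1.* Privacy follows from $\sum_j\mu_j^2=\mu^2$. Validity follows from Theorem 3.2 and $\sum_j\zeta_j=\beta$.

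For the last assertion, let $j$ be the largest index with $\zeta_j\ge(\kappa_m+m^{-1/2})^{\eta^4/(2C)}$. Then $j\to\infty$. By (1), the corresponding $\epsilon_j$ is of order $2^{-j/2}$. So eventually $\epsilon_j\ge\zeta_j$ and $\sigma_m\ge2\zeta_j$, and consequently

$$\kappa_m+m^{-1/2}\le\zeta_j^{2C/\eta^4}\le\epsilon_j\zeta_j^{C/\eta^4}.$$

By Theorem 3.4, run $j$ succeeds with probability at least $1-\zeta_j$. In that event $\hat\zeta\le\zeta_j$, and maximality of $j$ gives the stated bound. $\square$

*Proof of Corollary 3.2.* Privacy follows by composition. Put $\bar Y=\sqrt m(\bar\theta-\theta_m)/l$, which is $Y$ plus independent $N(0,\nu)$ noise. Define the deterministic number

$$c^*=\min\{c\ge0:\ P(|\bar Y|>c)\le2\alpha-2\zeta\}.$$

If the algorithm abstains, then $\hat c\ge c^*$ by (2) and Chernoff's bound. Suppose it returns $\hat\sigma$ with $d(\hat\sigma)\le\zeta$. Convolution does not increase the Kolmogorov distance, so the law of $\bar Y$ is within $\zeta$ of $N(0,\hat\sigma^2+\nu)$. It therefore puts mass at most $2(\alpha-2\zeta)+2\zeta$ outside $[-\hat c,\hat c]$, and again $\hat c\ge c^*$. By Theorem 3.2,

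$$P(|\bar Y|>\hat c)\le P(|\bar Y|>c^*)+P(\hat c<c^*)\le2\alpha-\zeta .$$

For part 2, note that $\zeta^{-C/\eta^4}=\exp\{C(\log n)^{4/5}\log\log n\}=n^{o(1)}$. Theorem 3.4 thus applies for large $n$. If only $\kappa_m\to0$, it applies when $\eta$ and $\zeta$ decrease sufficiently slowly. In either case, with probability tending to one, the algorithm returns $\hat\sigma$ with $d(\hat\sigma)\le\zeta$.

Since $\kappa_m\to0$ and $\liminf\sigma_m>0$, we also have $d(\sigma_m)\to0$. Hence $\hat\sigma/\sigma_m\to1$ and $\hat c/\sigma_m\to\Phi^{-1}(1-\alpha)$ in probability. Finally, $\bar Y/\sigma_m$ is asymptotically standard normal, which gives the limiting coverage. $\square$
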